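# Thinning-based prediction errors characterize stationary, locally stable, finite-range Gibbs point processes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Point process learning rests on a theorem of Cronie, Moradi and Biscio, by which prediction errors have mean zero precisely when their compensator is a certain conditional expectation. That expectation is taken under the unknown distribution of the data, given the entire training process. We use instead a compensator calculated from the model and the training points in the observation window, and obtain a criterion for the model itself to be correct. Consider a bounded, translation invariant, finite-range conditional intensity model on $\mathbb R^d$, and cross-validation by $p$-thinning. We show that a stationary point process with finite intensity follows the model if and only if its prediction errors per unit volume vanish in growing cubes, uniformly over test functions bounded by one. This holds for every $p\in(0,1)$ and every activity, with no mixing or uniqueness assumption, and the data are not assumed to have a conditional intensity. The proof rests on two non-asymptotic results. One is an oracle inequality for the compensator of a correctly specified model. The other bounds the local total variation distance between the data distribution and the model by the expected prediction errors. Its modulus is almost linear and, for the Poisson model, sharp including the leading constant in the exponent.

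*Some key words*: cross-validation; Gibbs process; identifiability; Papangelou conditional intensity; phase transition; prediction error; thinning

## 1. INTRODUCTION

A spatial point process model is often specified by its Papangelou conditional intensity and fitted to a single pattern, seen through a bounded window. Point process learning (Cronie et al., 2024) does the fitting by cross-validation. The process $X$ is split into a validation part $Z$ and a training part $Y$, and a sum over $Z$ is compared with a compensating integral determined by $Y$. The difference is called a prediction error. The method is founded on Theorem 2 and Corollary 1 of that paper. If $X$ has a square integrable conditional intensity $\lambda$ and $Z$ is a $p$-thinning, they state that all prediction errors have mean zero if and only if the compensator equals $pE\{\lambda(u;X)\mid Y\}$. Jansson & Cronie (2024) restate this for a correctly specified parametric family and derive expressions for the compensator in Gibbs models, leaving aside observation through a window.

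The criterion determines the compensator from the distribution of the data, whereas the statistician has only a model and a window. Two questions arise. The first is whether the compensator can be obtained from these. There are reasons for doubt. One conditional intensity may admit several stationary distributions, or phases (Ruelle, 1971), and thinning can destroy the Markov property (Baddeley et al., 1996). In lattice models, partial observation can make conditional probabilities sensitive to arbitrarily distant data (van Enter et al., 1993), and conditioning can create new phase transitions (Rebeschini & van Handel, 2015). The second question is what small prediction errors say about $X$ when the model is not assumed to be correct.

We answer both questions for $p$-thinning and bounded, i.e. locally stable, conditional intensities of finite range. Our compensator is the one that the model would produce if there were no points outside the window. For translation invariant models and stationary data with finite intensity, Theorem 1 shows that the resulting prediction errors vanish per unit volume if and only if the data follow the model. In that case our compensator approaches that of Cronie et al. (2024), whichever phase generated the data. Theorems 2 and 3 quantify the two directions in a fixed window and do not require stationarity.

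The closest results that we know of outside point process statistics are the following. Fernández et al. (2003) and Külske et al. (2004) show that the plus and minus phases of the decimated Ising model share a system of conditional probabilities, using monotonicity. For noisy observations of independent labels on amenable graphs, El Alaoui & Montanari (2021) show that posterior marginals can be computed locally, for almost every value of the probability with which labels are revealed. Like them, we weigh the boundary of a region against its volume. An inverse test function, of the type introduced by Stoyan & Grabarnik (1991), then lets us treat every $p$ in our setting, without monotonicity. In the converse direction, it is classical that an independent thinning determines the distribution of the original process (Kallenberg, 2017). The stability of this inversion has been studied as lossy population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017); see Section 4.3.

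The main text contains the definitions and statements. All proofs are in the supplementary material that follows it, where labels carry the prefix 'S'.

## 2. PRELIMINARIES

### 2.1. *Point processes and conditional intensity models*

Let $S$ be a complete separable metric space with a non-atomic measure $|A|=\int_A\mathrm du$ that is finite on bounded sets. On $\mathbb R^d$ we use Lebesgue measure, and $b(u,r)$ denotes a closed ball. Sets and functions are measurable throughout, and point processes are simple. Let $\mathcal X$ be the space of locally finite patterns and $\mathcal X_A$ the space of those contained in $A$. We write $\mathbf x_A=\mathbf x\cap A$ and omit the braces in $\mathbf x\cup\{u\}$ and $\mathbf x\setminus\{u\}$. The total variation norm of a signed measure is $\|\nu\|=\sup_{|F|\le1}|\int F\,\mathrm d\nu|$.

For bounded $A$, define a measure $\sigma_A$ on $\mathcal X_A$ by
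$$\int F\,\mathrm d\sigma_A=F(\emptyset)+\sum_{n\ge1}\frac1{n!}\int_{A^n}F(\{u_1,\dots,u_n\})\,\mathrm du_1\cdots\mathrm du_n .$$
It factorizes over disjoint subsets of $A$ and satisfies
$$\int\sum_{\mathbf y\subseteq\mathbf x}F(\mathbf y,\mathbf x\setminus\mathbf y)\,\sigma_A(\mathrm d\mathbf x)=\iint F(\mathbf y,\mathbf z)\,\sigma_A(\mathrm d\mathbf y)\,\sigma_A(\mathrm d\mathbf z).\tag{1}$$

DEFINITION 1. *A model is a function $\lambda:S\times\mathcal X\to[0,\beta]$, $0<\beta<\infty$, such that $\lambda(u;\mathbf x)\lambda(v;\mathbf x\cup u)=\lambda(v;\mathbf x)\lambda(u;\mathbf x\cup v)$ for distinct $u,v\notin\mathbf x$. A point process $X$ follows $\lambda$ if it satisfies the Georgii–Nguyen–Zessin (GNZ) formula*
$$E\Big\{\sum_{x\in X}h(x;X\setminus x)\Big\}=\int_SE\{h(u;X)\lambda(u;X)\}\,\mathrm du$$
*for all $h\ge0$. On $\mathbb R^d$, a function of a location $u$ and one or more patterns has range $r$ if it depends on the patterns only through their restrictions to $b(u,r)$. A model is translation invariant if $\lambda(u;\mathbf x)=\lambda(0;\mathbf x-u)$.*

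The hard-core, Strauss, Geyer saturation and area-interaction models are translation invariant and have finite range. We never require the bound $\beta$ to be small.

For $\mathbf z=\{z_1,\dots,z_n\}$ disjoint from $\mathbf y$, put $f(\mathbf z\mid\mathbf y)=\prod_{i=1}^n\lambda(z_i;\mathbf y\cup\{z_1,\dots,z_{i-1}\})$. This does not depend on the ordering, and
$$f(\mathbf z\cup\mathbf z'\mid\mathbf y)=f(\mathbf z\mid\mathbf y)f(\mathbf z'\mid\mathbf y\cup\mathbf z),\qquad f(\emptyset\mid\mathbf y)=1,\qquad f(\mathbf z\mid\mathbf y)\le\beta^{\#\mathbf z}.\tag{2}$$
For bounded $A$ and $\mathbf s\in\mathcal X_{S\setminus A}$, let $\Pi_A^{\mathbf s}$ be the probability measure proportional to $f(\mathbf x\mid\mathbf s)\sigma_A(\mathrm d\mathbf x)$. We use the classical fact that $X$ follows $\lambda$ if and only if
$$\mathrm{pr}(X_A\in\cdot\mid X\setminus A)=\Pi_A^{X\setminus A}\quad\text{almost surely, for every bounded }A\tag{3}$$
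(Georgii, 1976; Nguyen & Zessin, 1979).

### 2.2. *Thinning and prediction errors*

Fix $p\in(0,1)$ and let $q=1-p$. Each point of $X$ is independently assigned to the validation process $Z$ with probability $p$, and $Y=X\setminus Z$ is the training process. Every split in Monte-Carlo or multinomial cross-validation is of this form. The prediction error with test function $h$ and compensator $\xi$ is
$$\mathcal I_\xi^h(A)=\sum_{x\in Z\cap A}h(x;Y)-\int_Ah(u;Y)\,\xi(u;Y)\,\mathrm du .$$
By Cronie et al. (2024, Theorem 1), any $X$ satisfies
$$E\Big\{\sum_{x\in Z}h(x;Y)\Big\}=\frac pq\,E\Big\{\sum_{x\in Y}h(x;Y\setminus x)\Big\}\tag{4}$$
for non-negative or integrable $h$. If $X$ follows $\lambda$, their Theorem 2 and Corollary 1 give, for bounded $h$, $\xi$ and $A$,
$$E\{\mathcal I_\xi^h(A)\}=\int_AE\big[h(u;Y)\{\xi_0(u;Y)-\xi(u;Y)\}\big]\mathrm du,\qquad\xi_0(u;Y)=pE\{\lambda(u;X)\mid Y\}.\tag{5}$$
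We call $\xi_0$ the oracle compensator.

## 3. MODEL-BASED PREDICTION ERRORS

### 3.1. *The window compensator*

DEFINITION 2. *Given a model $\lambda$, let $K_A(\mathbf y)=\int p^{\#\mathbf z}f(\mathbf z\mid\mathbf y)\,\sigma_A(\mathrm d\mathbf z)$ for bounded $A$. The weight and the compensator associated with a bounded window $W$ are*
$$w_W(u;\mathbf y)=p\,\frac{K_W(\mathbf y_W\cup u)}{K_W(\mathbf y_W)},\qquad\xi_W(u;\mathbf y)=w_W(u;\mathbf y)\,\lambda(u;\mathbf y_W),\qquad u\in W .$$

By (2) we have $1\le K_A\le\exp(p\beta|A|)$. Hence $\xi_W$ is defined for every pattern, including patterns that the model forbids.

For $\mathbf y\in\mathcal X_W$, introduce the probability measure
$$\mu_{\mathbf y}(\mathrm d\mathbf z)=K_W(\mathbf y)^{-1}p^{\#\mathbf z}f(\mathbf z\mid\mathbf y)\,\sigma_W(\mathrm d\mathbf z).$$
By (1) and (2), this is the conditional distribution of the validation part, given the training part, of a process with distribution $\Pi_W^\emptyset$. Lemma S1 gives
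$$\xi_W(u;\mathbf y)=p\int\lambda(u;\mathbf y\cup\mathbf z)\,\mu_{\mathbf y}(\mathrm d\mathbf z)\le p\beta .\tag{6}$$
Thus $\xi_W$ is the oracle compensator of the finite process $\Pi_W^\emptyset$, and we claim no novelty for the formula itself. Our concern is its behaviour when the data do not come from $\Pi_W^\emptyset$. In general they do not even when the model is correct, because of the points outside $W$.

The measure $\mu_{\mathbf y}$ is a Gibbs distribution on $W$ with conditional intensity $p\lambda(u;\mathbf y\cup\cdot)$. By (6), one simulated draw from it gives an unbiased estimate of the whole function $\xi_W(\cdot;\mathbf y)$.

### 3.2. *Two measures of discrepancy*

A function of $(u,\mathbf y)$ is called observable if it depends on $\mathbf y$ only through $\mathbf y_W$. When $E(\#X_W)<\infty$, we measure the size of the prediction errors in $B\subseteq W$ by
$$\Delta_W(B)=\sup\big\{|E\{\mathcal I^h_{\xi_W}(B)\}|:h\text{ observable},\ |h|\le1\big\}.$$

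Let $\mathcal G_B$ consist of all mixtures of the distributions $\Pi_B^{\mathbf s}$, $\mathbf s\in\mathcal X_{S\setminus B}$. We measure the misspecification of the model in $B$ by
$$\delta_B(X)=\inf_{P'\in\mathcal G_B}\|\mathrm{pr}(X_B\in\cdot)-P'\| .$$
By (3), this is zero if $X$ follows $\lambda$. If $S=B$ is bounded, it is the total variation distance between the distribution of $X$ and the model distribution $\Pi_S^\emptyset$.

## 4. PROPERTIES OF MODEL-BASED PREDICTION ERRORS

### 4.1. *Characterization of the model*

Our main result is proved in Section S4.

THEOREM 1. *Let $\lambda$ be a translation invariant model of finite range on $\mathbb R^d$, let $p\in(0,1)$, and let $X$ be a stationary point process with finite intensity. For $W=[0,L)^d$ and $L\to\infty$, the following are equivalent.*

*(i) The process $X$ follows $\lambda$.*

*(ii) $\sup_{|h|\le1}E\big[\{L^{-d}\,\mathcal I^h_{\xi_W}(W)\}^2\big]\to0$, where the test functions need not be observable.*

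*(iii) $\liminf L^{-d}\Delta_W(W)=0$.*

*When these conditions hold,*
$$L^{-d}\int_WE\big[\{\xi_W(u;Y)-\xi_0(u;Y)\}^2\big]\mathrm du\to0 .\tag{7}$$

In Theorem 2 of Cronie et al. (2024), the existence of a conditional intensity is a hypothesis, and vanishing prediction errors identify its conditional expectation. Here its existence is a conclusion, and the conditional intensity itself is identified. Condition (iii) involves only the model and the distribution of the data inside the window.

Theorem 1 has two further consequences. One model-based formula recovers the oracle compensator in all stationary phases, and a single validation score separates correct from incorrect models.

COROLLARY 1. *Assume the setting of Theorem 1 and let $X$ follow $\lambda$.*

*(a) For every $u$, the average $L^{-d}\int_W\xi_W(v;Y+v-u)\,\mathrm dv$ converges in mean square to $\xi_0(u;Y)$.*

*(b) For a translation invariant model $\lambda'$ of finite range, with window compensator $\xi'_W$, put*
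$$\mathcal R_L(\lambda')=L^{-d}E\Big\{\int_W\xi'_W(u;Y)^2\,\mathrm du-2\sum_{x\in Z_W}\xi'_W(x;Y)\Big\}.$$
*Then $\mathcal R_L(\lambda')-\mathcal R_L(\lambda)$ tends to zero if $X$ also follows $\lambda'$, and has a strictly positive lower limit otherwise.*

### 4.2. *Correctly specified models*

The next result, proved in Section S2, requires neither translation invariance nor stationarity.

THEOREM 2. *Let $X$ follow a model $\lambda$ of range $R>0$ on $\mathbb R^d$. Let $W=[0,L)^d$, $r\ge\max(1,2R)$ and $a=\exp\{p\beta|b(0,R)|\}$. There is a constant $C$, depending only on $d$, $\beta$, $R$ and $p$, such that the following hold.*

*(a) Every observable test function $h$ of range $r$ with $|h|\le1$ satisfies*
$$L^{-d}\,|E\{\mathcal I^h_{\xi_W}(W)\}|\le C(r^d/L)^{1/2}.$$

*(b) Every observable function $\psi$ of range $r$ with values in $[0,p\beta]$ satisfies*
$$L^{-d}\!\int_W\!E\big[\{\xi_W(u;Y)-\xi_0(u;Y)\}^2\big]\mathrm du\le a^2L^{-d}\!\int_W\!E\big[\{\psi(u;Y)-\xi_0(u;Y)\}^2\big]\mathrm du+C(r^d/L)^{1/2}.$$

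In part (b) the function $\psi$ may be chosen with full knowledge of the distribution of $X$, including its phase. Up to the factor $a^2$ and the remainder, the window compensator performs as well as the best such local predictor.

### 4.3. *Arbitrary point processes*

The converse, proved in Section S3, holds in a general space and does not require a finite range.

THEOREM 3. *Let $\lambda$ be a model on $S$, and let $B\subseteq W$ be bounded sets with $\alpha=\beta|B|>0$. Put $\kappa=(1+p)/(1-p)$ and*
$$\phi_B(\varepsilon)=4\inf_{n\ge1}\kappa^n\Big(\frac qp\,e^\alpha\varepsilon+\frac{\alpha^n}{n!}\Big),\qquad\varepsilon\ge0 .$$

*(a) Every point process $X$ with $E(\#X_W)<\infty$ satisfies $\delta_B(X)\le\phi_B\{\Delta_W(B)\}$.*

*(b) We have $\phi_B(0)=0$ and, as $\varepsilon\to0$ with $\alpha$ and $p$ fixed,*
$$\phi_B(\varepsilon)=\varepsilon\exp\Big[\Big\{\log\frac{1+p}{1-p}+o(1)\Big\}\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big].\tag{8}$$

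*(c) For the Poisson model $\lambda\equiv\beta$ and $B=W$, the supremum of $\delta_B(X)$ over all $X$ as in (a) with $\Delta_W(B)\le\varepsilon$ also has the expansion (8).*

The function $\phi_B$ does not depend on the window. Prediction errors of size $\varepsilon$ thus force a misspecification of at most $\varepsilon^{1-o(1)}$, while by (c) a linear bound fails in general.

For comparison, Polyanskiy et al. (2017, Proposition 9) consider recovering the mass at zero of an arbitrary count distribution after each unit has been deleted with probability $p$. They obtain the Hölder exponent $\min(1,q/p)$, up to logarithmic factors, which deteriorates for $p>1/2$. In Theorem 3 only the model has light tails, and nothing beyond a finite mean is assumed of the data. This is enough to remove the transition at $p=1/2$, even in total variation.

## 5. DISCUSSION

For stationary data and translation invariant, locally stable models of finite range, prediction errors can be formed from the model and the observed window alone, and they then characterize the model. Neither coexisting phases nor heavy thinning prevents this.

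The stronger conclusion comes with a narrower setting than that of Cronie et al. (2024), whose identity also covers dependent thinnings and unbounded conditional intensities. We give no general rate in (7), since Theorem 2(b) leaves a local approximation error that depends on the process. Under misspecification our statements concern expectations, and the test function that detects the error may depend on $L$. We do not claim consistency or asymptotic normality of parameter estimators. These would require, in addition, control that is uniform over the parameter space.

## SUPPLEMENTARY MATERIAL

### S1. *Basic identities*

Suppose that $X$ follows $\lambda$. Conditionally on $X$, the label of a point is independent of the other labels. The GNZ formula therefore gives, for non-negative or integrable $g$,
$$E\Big\{\sum_{x\in Y}g(x;Y\setminus x,Z)\Big\}=q\int_SE\{g(u;Y,Z)\lambda(u;X)\}\,\mathrm du,\tag{S1}$$
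$$E\Big\{\sum_{x\in Z}g(x;Y,Z\setminus x)\Big\}=p\int_SE\{g(u;Y,Z)\lambda(u;X)\}\,\mathrm du.\tag{S2}$$

To a bounded function $g$ on $W\times\mathcal X_W\times\mathcal X_W$ we associate the observable test function
$$h_g(u;\mathbf y)=\int g(u;\mathbf y,\mathbf z)\,\mu_{\mathbf y\cup u}(\mathrm d\mathbf z),\qquad\mathbf y\in\mathcal X_W .$$
Locations $u\in\mathbf y$ can be ignored. They form a null set in our integrals and do not occur in our sums.

LEMMA S1. *Let $\mathbf y\in\mathcal X_W$ and $u\in W\setminus\mathbf y$.*

*(a) For every bounded $g$,*
$$\xi_W(u;\mathbf y)\,h_g(u;\mathbf y)=p\int g(u;\mathbf y,\mathbf z)\,\lambda(u;\mathbf y\cup\mathbf z)\,\mu_{\mathbf y}(\mathrm d\mathbf z).$$

*(b) Suppose that $\lambda$ has range $R$, and let $a$ be as in Theorem 2. Then $a^{-1}\le p/w_W\le a$. Moreover, $p/w_W=h_G$ for a function $G$ of range $2R$ with $0\le G\le a$.*

*Proof.* By (2), $\lambda(u;\mathbf y)f(\mathbf z\mid\mathbf y\cup u)=f(\mathbf z\mid\mathbf y)\lambda(u;\mathbf y\cup\mathbf z)$. Multiplying by $p^{1+\#\mathbf z}g/K_W(\mathbf y)$ and integrating with respect to $\sigma_W$ gives (a). The choice $g\equiv1$ gives (6).

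For (b), let $D=W\cap b(u,R)$ and
$$G(u;\mathbf y,\mathbf z)=\mathbb 1(\mathbf z_D=\emptyset)\,K_D(\mathbf y\cup\mathbf z).$$
Since $1\le K_D\le a$, this function has values in $[0,a]$, and it has range $2R$. Integrating first over the points in $D$ and using (2), we obtain
$$K_W(\mathbf y)=\int p^{\#\mathbf z}f(\mathbf z\mid\mathbf y)\,K_D(\mathbf y\cup\mathbf z)\,\sigma_{W\setminus D}(\mathrm d\mathbf z).\tag{S3}$$
For $\mathbf z\subseteq W\setminus D$ the finite range gives $f(\mathbf z\mid\mathbf y)=f(\mathbf z\mid\mathbf y\cup u)$. Hence (S3) reads $K_W(\mathbf y)=K_W(\mathbf y\cup u)h_G(u;\mathbf y)$, that is, $p/w_W=h_G$.

Finally, the integrands in (S3) for $\mathbf y$ and for $\mathbf y\cup u$ differ only in the factor $K_D\in[1,a]$. The ratio of the two integrals therefore lies in $[a^{-1},a]$. ∎

The weight may depend on distant points, but by part (b) its reciprocal is the average of a bounded local function. This is what allows us to use it as a test function.

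### S2. *Proof of Theorem 2*

In this section the assumptions of Theorem 2 are in force, and constants depend only on $d$, $\beta$, $R$ and $p$.

LEMMA S2. *We have $\mathrm{pr}(X_W\in\cdot)\le M\,\Pi_W^\emptyset$, where $\log M=\beta\{(L+2R)^d-L^d\}$.*

*Proof.* Let $V=[-R,L+R]^d$ and condition on $X\setminus V=\mathbf s$. For $\mathbf x\subseteq W$ we have $f(\mathbf x\mid\mathbf s)=f(\mathbf x\mid\emptyset)$. By (2) and (3), the conditional distribution of $X_W$ has a density with respect to $\Pi_W^\emptyset$ that is proportional to
$$k(\mathbf x)=\int f(\mathbf x'\mid\mathbf s\cup\mathbf x)\,\sigma_{V\setminus W}(\mathrm d\mathbf x')\in[1,M].$$
The normalized density is thus at most $M$. Averaging over $\mathbf s$ completes the proof. ∎

The next proof combines the conditional centring of innovations (Jensen & Künsch, 1994) with a standard exponential change of measure.

LEMMA S3. *If $g$ has range $r$ and $|g|\le1$, then $|E\{\mathcal I^{h_g}_{\xi_W}(W)\}|\le CL^d(r^d/L)^{1/2}$.*

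*Proof.* By (5) and (6) the left-hand side is at most $p\beta L^d$, so we may assume that $L\ge r^d$. In particular $L\ge r$. For $\mathbf y,\mathbf z\in\mathcal X_W$ and $B\subseteq W$, put
$$J_B(\mathbf y,\mathbf z)=\sum_{x\in\mathbf y_B}g(x;\mathbf y\setminus x,\mathbf z)-q\int_Bg(u;\mathbf y,\mathbf z)\lambda(u;\mathbf y\cup\mathbf z)\,\mathrm du ,$$
and let $\bar J(\mathbf y)=\int J_W(\mathbf y,\mathbf z)\,\mu_{\mathbf y}(\mathrm d\mathbf z)$. By the definition of $h_g$ and Lemma S1(a),
$$\bar J(\mathbf y)=\sum_{x\in\mathbf y}h_g(x;\mathbf y\setminus x)-\frac qp\int_Wh_g(u;\mathbf y)\,\xi_W(u;\mathbf y)\,\mathrm du .$$
It follows from (4) that
$$E\{\mathcal I^{h_g}_{\xi_W}(W)\}=(p/q)\,E\{\bar J(Y_W)\}.\tag{S4}$$

Let $(Y^*,Z^*)$ be the split of a process with distribution $\Pi_W^\emptyset$. This pair satisfies (S1) on the space $W$, and $Z^*$ has conditional distribution $\mu_{Y^*}$ given $Y^*$. Write $J_B^*=J_B(Y^*,Z^*)$. By Lemma S2, the distribution of $Y_W$ is at most $M$ times that of $Y^*$. Two applications of Jensen's inequality give, for real $t$,
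$$\exp[tE\{\bar J(Y_W)\}]\le M\,E[\exp\{t\bar J(Y^*)\}]\le M\,E\{\exp(tJ_W^*)\}.\tag{S5}$$

We now bound the last expectation. A grid of mesh $2r$ cuts $W$ into at most $(3L/r)^d$ cells. Colour the cells by the parities of their grid coordinates. There are $2^d$ colours, and distinct cells of the same colour are at distance at least $2r$. For a cell $B$, let $\mathcal F_B$ be generated by $(Y^*\setminus B,Z^*\setminus B)$. An $\mathcal F_B$-measurable factor is unchanged when a point of $B$ is added or removed. Applying (S1) once, and $k$ times, therefore gives
$$E(J_B^*\mid\mathcal F_B)=0,\qquad E\Big\{\binom{\#Y_B^*}k\,\Big|\,\mathcal F_B\Big\}\le\frac{m^k}{k!},$$
where $m=(1+\beta)(2r)^d\ge1$. Since $|J_B^*|\le\#Y_B^*+m$, the binomial theorem yields
$$E\{\exp(|J_B^*|/m)\mid\mathcal F_B\}\le\exp\{1+m(e^{1/m}-1)\}\le e^e<16 .$$
Expanding the exponential, we obtain for $|t|\le1/m$ that
$$E\{\exp(tJ_B^*)\mid\mathcal F_B\}\le1+16t^2m^2\le\exp(16t^2m^2).$$

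If $B'\ne B$ has the same colour as $B$, then $J_{B'}^*$ is $\mathcal F_B$-measurable, because $g$ and $\lambda$ have range $r$. The last bound can thus be applied successively to all cells of one colour. Hölder's inequality over the colours then gives
$$\log E\{\exp(tJ_W^*)\}\le2^{-d}(3L/r)^d\,16\,(2^dtm)^2\le C_1t^2r^dL^d$$
for $|t|\le cr^{-d}$, where $c=4^{-d}/(1+\beta)$.

We also have $\log M\le C_2L^{d-1}$. Take $t=\pm c(r^dL)^{-1/2}$ in (S5), which is allowed since $L\ge r^d$. This gives
$$|E\{\bar J(Y_W)\}|\le C_2L^{d-1}/|t|+C_1|t|r^dL^d=(C_2/c+C_1c)L^d(r^d/L)^{1/2},$$
and the claim follows from (S4). ∎

*Proof of Theorem 2.* For (a), apply Lemma S3 with $g(u;\mathbf y,\mathbf z)=h(u;\mathbf y)$, for which $h_g=h$.

For (b), take
$$g(u;\mathbf y,\mathbf z)=\psi(u;\mathbf y)\,G(u;\mathbf y,\mathbf z)-p\lambda(u;\mathbf y).$$
This function has range $r$ and satisfies $|g|\le p\beta a$. By Lemma S1(b), $h_g=(p/w_W)(\psi-\xi_W)$. Use the inequality $s(s+t)\ge(s^2-t^2)/2$ with $s=\xi_0-\xi_W$ and $t=\psi-\xi_0$. Together with $a^{-1}\le p/w_W\le a$, it gives
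$$h_g\,(\xi_0-\xi_W)\ge\frac1{2a}(\xi_W-\xi_0)^2-\frac a2(\psi-\xi_0)^2 .$$
Evaluate this at $(u,Y)$, take expectations and integrate over $W$. By (5) the left-hand side becomes $E\{\mathcal I^{h_g}_{\xi_W}(W)\}$, which is at most $p\beta a\,CL^d(r^d/L)^{1/2}$ by Lemma S3. Multiplying by $2aL^{-d}$ proves (b). ∎

### S3. *Proof of Theorem 3*

For a bounded function $H$ on $\mathcal X_B$, let
$$\widehat H(\mathbf x)=\sum_{\mathbf y\subseteq\mathbf x}q^{\#\mathbf y}p^{\#\mathbf x-\#\mathbf y}H(\mathbf y).$$
Define the thinning operator $T$ on finite signed measures by $\int H\,\mathrm d(TP)=\int\widehat H\,\mathrm dP$. If $X_B$ has distribution $P$, then $Y_B$ has distribution $TP$.

The first lemma carries error terms through the usual derivation of (3) from the GNZ formula.

LEMMA S4. *In the setting of Theorem 3(a), let $P$ be the distribution of $X_B$. There is $P'\in\mathcal G_B$ such that $\|TP-TP'\|\le2(q/p)e^\alpha\Delta_W(B)$.*

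*Proof.* Let $Q$ be the distribution of $Y_W$, and put $\gamma=q\xi_W/p$, so that $\gamma\le\beta$ by (6). Define a finite signed measure $\nu$ on $B\times\mathcal X_W$ by
$$\int h\,\mathrm d\nu=E\Big\{\sum_{x\in Y_B}h(x;Y_W\setminus x)-\int_Bh(u;Y_W)\gamma(u;Y_W)\,\mathrm du\Big\}.\tag{S6}$$
By (4), $\|\nu\|=(q/p)\Delta_W(B)$. Let $Q_k$ and $\nu_k$ be the restrictions of $Q$ and $\nu$ to $\{\#\mathbf y_B=k\}$. Define an operator $U$ on finite signed measures on $\mathcal X_W$ by
$$\int F\,\mathrm d(UQ')=\int\!\!\int_BF(\mathbf y\cup u)\,\gamma(u;\mathbf y)\,\mathrm du\,Q'(\mathrm d\mathbf y).$$
Its norm is at most $\alpha$.

Taking $h(u;\mathbf y)=F(\mathbf y\cup u)\mathbb 1(\#\mathbf y_B=k)$ in (S6) shows that $\|(k+1)Q_{k+1}-UQ_k\|\le\|\nu_k\|$. The numbers $e_k=\|Q_k-U^kQ_0/k!\|$ therefore satisfy $e_0=0$ and $(k+1)e_{k+1}\le\alpha e_k+\|\nu_k\|$. By induction,
$$e_k\le\sum_{j<k}\frac{j!\,\alpha^{k-1-j}}{k!}\|\nu_j\|\le\sum_{j<k}\frac{\alpha^{k-1-j}}{(k-1-j)!}\|\nu_j\| .$$
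Summing over $k$, we find that $Q^\circ=\sum_{k\ge0}U^kQ_0/k!$ satisfies $\|Q-Q^\circ\|\le e^\alpha\|\nu\|$.

The factors $K_W$ in $U^kQ_0$ telescope. Hence the image of $Q^\circ$ under restriction of patterns to $B$ has $\sigma_B$-density
$$\mathbf y\mapsto q^{\#\mathbf y}\int f(\mathbf y\mid\mathbf s)\frac{K_W(\mathbf s\cup\mathbf y)}{K_W(\mathbf s)}\,Q_0(\mathrm d\mathbf s).\tag{S7}$$
Let $P^\circ$ be the measure with $\sigma_B$-density
$$\pi(\mathbf x)=\iint f(\mathbf x\mid\mathbf s\cup\mathbf z)\,\frac{p^{\#\mathbf z}f(\mathbf z\mid\mathbf s)}{K_W(\mathbf s)}\,\sigma_{W\setminus B}(\mathrm d\mathbf z)\,Q_0(\mathrm d\mathbf s).$$
Since $\mathbf s\cup\mathbf z$ lies outside $B$, we can write $P^\circ=\tau P'$ with $\tau\ge0$ and $P'\in\mathcal G_B$. By (1), the measure $TP^\circ$ has density $q^{\#\mathbf y}\int p^{\#\mathbf z'}\pi(\mathbf y\cup\mathbf z')\,\sigma_B(\mathrm d\mathbf z')$. This equals (S7), because (2) gives
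$$f(\mathbf z\mid\mathbf s)\,f(\mathbf y\cup\mathbf z'\mid\mathbf s\cup\mathbf z)=f(\mathbf y\mid\mathbf s)\,f(\mathbf z\cup\mathbf z'\mid\mathbf s\cup\mathbf y).$$
Consequently $\|TP-\tau TP'\|\le e^\alpha\|\nu\|$. Comparing total masses gives $|1-\tau|\le e^\alpha\|\nu\|$, and the triangle inequality completes the proof. ∎

The exact inverse of $T$ is familiar from population recovery (Polyanskiy et al., 2017). We truncate it so that the error has a fixed sign. This removes the need for any tail condition on $P$.

LEMMA S5. *For probability measures $P$ and $P'$ on $\mathcal X_B$ and any integer $n\ge1$,*
$$\|P-P'\|\le2\kappa^n\|TP-TP'\|+4\kappa^nP'(\#\mathbf x\ge n).$$

*Proof.* Let $0\le F\le1$ and $F_n(\mathbf x)=F(\mathbf x)\mathbb 1(\#\mathbf x<n)$. Define
$$H(\mathbf y)=\begin{cases}q^{-\#\mathbf y}\displaystyle\sum_{\mathbf x'\subseteq\mathbf y}(-p)^{\#\mathbf y-\#\mathbf x'}F(\mathbf x'),&\#\mathbf y<n,\\[2mm]-\kappa^n,&\#\mathbf y\ge n.\end{cases}$$
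Then $|H|\le\kappa^n$. We claim that $\widehat H\le F_n$, with equality on $\{\#\mathbf x<n\}$.

Let $\#\mathbf x=m$. The terms of $\widehat H(\mathbf x)$ with $\#\mathbf y<n$ sum to
$$\sum_{j<n}\ \sum_{\mathbf x'\subseteq\mathbf x,\ \#\mathbf x'=j}F(\mathbf x')\,p^{m-j}\sum_{i=0}^{n-1-j}(-1)^i\binom{m-j}i.\tag{S8}$$
If $m<n$, the innermost sum is $\mathbb 1(j=m)$, so $\widehat H(\mathbf x)=F(\mathbf x)$. If $m\ge n$, the innermost sum has absolute value $\binom{m-j-1}{n-j-1}\le\binom{m-j}{n-j}$. Since $\binom mj\binom{m-j}{n-j}=\binom mn\binom nj$, expression (S8) is then at most
$$\binom mnp^{m-n}(1+p)^n=\kappa^n\binom mnq^np^{m-n}.$$
The terms with $\#\mathbf y=n$ contribute exactly the negative of this bound, and those with $\#\mathbf y>n$ are negative. This proves the claim.

It follows that $F\ge\widehat H$ and $F\le\widehat H+(1+\kappa^n)\mathbb 1(\#\mathbf x\ge n)$. Therefore
$$\int F\,\mathrm dP'-\int F\,\mathrm dP\le\kappa^n\|TP-TP'\|+2\kappa^nP'(\#\mathbf x\ge n).$$
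The supremum of the left-hand side over $F$ is $\|P-P'\|/2$. ∎

*Proof of Theorem 3.* By (1) and (2), every $P'\in\mathcal G_B$ satisfies
$$P'(\#\mathbf x\ge n)\le\int\binom{\#\mathbf x}nP'(\mathrm d\mathbf x)\le\frac{\alpha^n}{n!}.$$
Part (a) now follows from Lemmas S4 and S5.

Letting $n\to\infty$ shows that $\phi_B(0)=0$. For $\varepsilon>0$, choose the least $n\ge1$ with $\alpha^n/n!\le\varepsilon$. Stirling's formula gives
$$n\sim\log(1/\varepsilon)/\log\log(1/\varepsilon),\qquad\varepsilon\to0 .\tag{S9}$$
Since $\phi_B(\varepsilon)\le4(qe^\alpha/p+1)\kappa^n\varepsilon$, we obtain the upper bound in (8).

By (a), the supremum in (c) is at most $\phi_B(\varepsilon)$, and $\phi_B$ depends on the model only through $\alpha$. A matching lower bound for that supremum will therefore complete the proofs of both (b) and (c).

Let $\lambda\equiv\beta$ and $B=W$. Then $\xi_W\equiv p\beta$, and $\mathcal G_B$ consists of the Poisson distribution $\Pi$ alone. Let $\Lambda_k$ be the distribution of $k$ independent uniform points in $B$, so that $\Pi=\sum_ke^{-\alpha}\alpha^k\Lambda_k/k!$. Put
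$$D_n=q^{-n}\sum_{k=0}^n\binom nk(-p)^{n-k}\Lambda_k .$$
If we identify $\Lambda_k$ with the monomial $s^k$, then $T$ acts as the substitution $s\mapsto p+qs$, and $D_n$ corresponds to $\{(s-p)/q\}^n$. Hence $D_n$ has total mass one, $TD_n=\Lambda_n$ and $\|D_n\|=\kappa^n$.

Let $0<t\le t_n=e^{-2\alpha}(q\alpha)^n/(2\,n!)$. Then $t\le1/2$ and, for $k\le n$,
$$t\,q^{-n}\binom nkp^{n-k}\le\frac{e^{-2\alpha}}2\,\frac{\alpha^k}{k!}\,\frac{(p\alpha)^{n-k}}{(n-k)!}\le(1-t)\,e^{-\alpha}\frac{\alpha^k}{k!}.$$
Thus $P=(1-t)\Pi+tD_n$ is a probability measure. Let $X$ have distribution $P$, so that $Y$ has distribution $(1-t)T\Pi+t\Lambda_n$. The measure $T\Pi$ is Poisson with intensity $q\beta$, and so contributes nothing to (S6). Therefore
$$\Delta_W(B)\le(p/q)(n+q\alpha)\,t,\qquad\delta_B(X)=t\|D_n-\Pi\|\ge t(\kappa^n-1).$$

Given a small $\varepsilon$, take the largest $n$ with $\varepsilon\le(p/q)(n+q\alpha)t_n$, and put $t=q\varepsilon/\{p(n+q\alpha)\}$. Then (S9) holds again, $\Delta_W(B)\le\varepsilon$, and
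$$\delta_B(X)\ge\frac{q(\kappa^n-1)}{p(n+q\alpha)}\,\varepsilon .$$
The right-hand side has the expansion (8). ∎

### S4. *Proofs of Theorem 1 and Corollary 1*

Let $R>0$ be a range of $\lambda$. The implication from (ii) to (iii) is Jensen's inequality.

*Proof that (i) implies (7).* For $r\ge\max(1,2R)$, choose a function $\psi_r$ of range $r$, with values in $[0,p\beta]$, such that
$$\psi_r(0;Y)=pE\{\lambda(0;X)\mid Y\cap b(0,r)\},\qquad\psi_r(u;\mathbf y)=\psi_r(0;\mathbf y-u).$$
By stationarity, $\eta_r=E[\{\psi_r(u;Y)-\xi_0(u;Y)\}^2]$ does not depend on $u$. By martingale convergence, $\eta_r\to0$ as $r\to\infty$.

Apply Theorem 2(b) with $\psi(u;\mathbf y)=\psi_r(u;\mathbf y_W)$. This agrees with $\psi_r(u;\mathbf y)$ for all $u$ outside a fraction $2dr/L$ of $W$. The upper limit of the left-hand side of (7) is therefore at most $a^2\eta_r$. Now let $r\to\infty$. ∎

*Proof that (i) implies (ii).* Let $|h|\le1$; all bounds below are uniform in $h$. Write $\mathcal I^h_{\xi_W}(W)=I_1+I_2+I_3$, where
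$$I_1=\sum_{x\in Z_W}h(x;Y)-p\int_Wh(u;Y)\lambda(u;X)\,\mathrm du,$$
$$I_2=\int_Wh(u;Y)\{p\lambda(u;X)-\xi_0(u;Y)\}\,\mathrm du,\qquad I_3=\int_Wh(u;Y)\{\xi_0(u;Y)-\xi_W(u;Y)\}\,\mathrm du .$$
By (7) and the Cauchy–Schwarz inequality, $E(I_3^2)=o(L^{2d})$.

The GNZ formula gives $E\{(\#X_A)^2\}\le\beta|A|+\beta^2|A|^2$. Split $I_1$ over the cells of a grid of mesh $2R$; the terms then have bounded second moments. By (S2), the term of a cell $B$ has conditional mean zero given $(Y,Z\setminus B)$. The term of any non-adjacent cell is a function of $(Y,Z\setminus B)$, so two such terms are orthogonal. Hence $E(I_1^2)=O(L^d)$.

Since $E(I_2\mid Y)=0$,
$$E(I_2^2)=p\int_W\!\int_WE\big[h(u;Y)h(v;Y)\{p\lambda(u;X)-\xi_0(u;Y)\}\lambda(v;X)\big]\,\mathrm dv\,\mathrm du .$$
Replacing $\xi_0$ by $\psi_r$ changes this by at most $\beta L^{2d}\eta_r^{1/2}$. Discarding $v\in b(u,r)$ changes it by at most a further $\beta^2L^d|b(0,r)|$. The difference $p\lambda(u;X)-\psi_r(u;Y)$ is unaffected by points outside $b(u,r)$. By (S1), the remaining contribution of each $u$ is thus
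$$\frac pq\,E\Big[\{p\lambda(u;X)-\psi_r(u;Y)\}\sum_{x\in Y_W\setminus b(u,r)}h(u;Y\setminus x)\,h(x;Y\setminus x)\Big].$$
The sum is a function of $Y$, so we may replace $p\lambda(u;X)$ by $\xi_0(u;Y)$. By the Cauchy–Schwarz inequality, the contribution is then at most $(p/q)\eta_r^{1/2}(\beta L^d+\beta^2L^{2d})^{1/2}$. Altogether,
$$\limsup_{L\to\infty}\ \sup_{|h|\le1}L^{-2d}E(I_2^2)\le\beta\eta_r^{1/2}/q .$$
Letting $r\to\infty$ proves (ii). ∎

*Proof that (iii) implies (i).* Let $B$ be a translate of $[0,\ell)^d$. For $L\ge\ell$, the window contains at least $\{L/(2\ell)\}^d$ disjoint translates $B_i$ of $B$. Test functions on these can be combined with suitable signs, so $\sum_i\Delta_W(B_i)\le\Delta_W(W)$. Stationarity and translation invariance give $\delta_{B_i}(X)=\delta_B(X)$. Applying Theorem 3(a) to the translate with the smallest $\Delta_W(B_i)$, we obtain
$$\delta_B(X)\le\phi_B\{(2\ell)^dL^{-d}\Delta_W(W)\}.$$
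By (iii) and Theorem 3(b), $\delta_B(X)=0$ for every such cube.

Let $A$ be bounded, and let $F$ be a bounded function of the pattern in some bounded set. Choose a cube $B$ containing that set and all the balls $b(u,R)$, $u\in A$. Then
$$F_A(\mathbf x)=\int F\{(\mathbf x\setminus A)\cup\mathbf z\}\,\Pi_A^{\mathbf x\setminus A}(\mathrm d\mathbf z)$$
depends only on $\mathbf x_B$. By (2) and the finite range, under any $\Pi_B^{\mathbf s}$ the conditional distribution of $\mathbf x_A$ given $\mathbf x\setminus A$ is $\Pi_A^{\mathbf x\setminus A}$. Hence $\int(F-F_A)\,\mathrm dP'=0$ for all $P'\in\mathcal G_B$. As $\delta_B(X)=0$, it follows that $E\{F(X)\}=E\{F_A(X)\}$.

Such functions $F$ determine probability measures on $\mathcal X$. Resampling $X_A$ from $\Pi_A^{X\setminus A}$ therefore preserves the distribution of $X$. This is (3), so $X$ follows $\lambda$. ∎

*Proof of Corollary 1.* By stationarity, the pair $(Y+v-u,\ \xi_0(u;Y))$ has the same distribution as $(Y,\ \xi_0(v;Y))$. Jensen's inequality thus bounds the mean square error in (a) by the left-hand side of (7).

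For (b), equation (5) gives
$$\mathcal R_L(\lambda')=L^{-d}\int_WE\big[\{\xi'_W(u;Y)-\xi_0(u;Y)\}^2\big]\mathrm du-E\{\xi_0(0;Y)^2\},$$
and the same holds with $\lambda$ in place of $\lambda'$. By (7), $\mathcal R_L(\lambda)\to-E\{\xi_0(0;Y)^2\}$.

If $X$ follows $\lambda'$, the two oracle compensators agree almost everywhere by (5), so the integral term tends to zero by (7) applied to $\lambda'$. Otherwise, let $\Delta'_W$ be the discrepancy associated with $\lambda'$. By (5) and the Cauchy–Schwarz inequality, the integral term is at least $\{L^{-d}\Delta'_W(W)\}^2$. This has a positive lower limit by Theorem 1. ∎

## REFERENCES

BADDELEY, A. J., VAN LIESHOUT, M. N. M. & MØLLER, J. (1996). Markov properties of cluster processes. *Adv. Appl. Probab.* **28**, 346–355.

CRONIE, O., MORADI, M. & BISCIO, C. A. N. (2024). A cross-validation-based statistical theory for point processes. *Biometrika* **111**, 625–641.

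EL ALAOUI, A. & MONTANARI, A. (2021). On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Relat. Fields* **181**, 815–864.

FERNÁNDEZ, R., LE NY, A. & REDIG, F. (2003). Variational principle and almost quasilocality for renormalized measures. *J. Stat. Phys.* **111**, 465–478.

GEORGII, H.-O. (1976). Canonical and grand canonical Gibbs states for continuum systems. *Commun. Math. Phys.* **48**, 31–51.

JANSSON, J. & CRONIE, O. (2024). Comparison of Point Process Learning and its special case Takacs-Fiksel estimation. arXiv:2405.19523.

JENSEN, J. L. & KÜNSCH, H. R. (1994). On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes. *Ann. Inst. Statist. Math.* **46**, 475–486.

KALLENBERG, O. (2017). *Random Measures, Theory and Applications*. Springer.

KÜLSKE, C., LE NY, A. & REDIG, F. (2004). Relative entropy and variational properties of generalized Gibbsian measures. *Ann. Probab.* **32**, 1691–1726.

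MOITRA, A. & SAKS, M. (2013). A polynomial time algorithm for lossy population recovery. In *Proc. 54th IEEE Symposium on Foundations of Computer Science*.

NGUYEN, X. X. & ZESSIN, H. (1979). Integral and differential characterizations of the Gibbs process. *Math. Nachr.* **88**, 105–115.

POLYANSKIY, Y., SURESH, A. T. & WU, Y. (2017). Sample complexity of population recovery. In *Proc. Conference on Learning Theory*. arXiv:1702.05574.

REBESCHINI, P. & VAN HANDEL, R. (2015). Phase transitions in nonlinear filtering. *Electron. J. Probab.* **20**, 1–46.

RUELLE, D. (1971). Existence of a phase transition in a continuous classical system. *Phys. Rev. Lett.* **27**, 1040–1041.

STOYAN, D. & GRABARNIK, P. (1991). Second-order characteristics for stochastic structures connected with Gibbs point processes. *Math. Nachr.* **151**, 95–100.

VAN ENTER, A. C. D., FERNÁNDEZ, R. & SOKAL, A. D. (1993). Regularity properties and pathologies of position-space renormalization-group transformations: scope and limitations of Gibbsian theory. *J. Stat. Phys.* **72**, 879–1167.
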